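\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Optimal Unbiased Estimation of Expected Cumulative Cost\\ over All Path-Truncation Algorithms}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Monte Carlo estimation of an expected infinite-horizon cumulative cost from finite pieces of sample paths. Cui, Fu, Peng and Zhu found the best path-independent random horizon for one weighting formula, under a monotonicity assumption. We solve their three optimization problems over all path-dependent horizons and all unbiased functions of the observed path, assuming only a finite second moment. The optimal horizon is a sequential prediction rule run at a random price of time. The optimal work-variance product is an explicit constant, which cannot be lowered by dividing the effort adaptively among many paths. Under a mild decay condition, a single exactly unbiased algorithm attains this constant asymptotically without knowing the law of the process, and biased algorithms do no better in the local minimax sense. Explicit solutions are given for exponential L\'evy processes. For geometric Brownian motion, the gain over the earlier optimum can be arbitrarily large.
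\end{abstract}

\section{Introduction}

\emph{Motivation and Problem Formulation.}
Let $X$ be a stochastic process and let $g_t:=g(X_t,t)$ be a cost rate, for instance $g_t=e^{-ct}f(X_t)$. The quantity to be estimated is
\[
\alpha:=\E[A],\qquad A:=\int_0^\infty g_t\,dt .
\]
A simulation produces only a finite piece of a path. Cui, Fu, Peng and Zhu \cite{CFPZ} draw a horizon $N$ with law $Q$, independently of $X$, and return
\begin{equation}\label{old}
\int_0^N\frac{g_t}{Q(N>t)}\,dt .
\end{equation}
They assume that $\Gamma(s):=\int_s^\infty\E[g_sg_t]\,dt$ is non-negative, smooth and strictly decreasing. Their Theorems 1--3 then give the best $Q$ for three criteria: the variance plus $\lambda\E N$, the variance for given $\E N$, and the product of the variance and $\E N$.

Three choices are fixed before this optimization starts. The horizon ignores the path, the output has the form \eqref{old}, and different replications do not interact. We remove all three restrictions and ask:
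\begin{quote}
\textit{How small can the variance be for a given amount of simulated time, and which procedure achieves it?}
\end{quote}
The answer depends on the process through one function. Let $M_t$ be the conditional mean of $A$ given the path up to time $t$, and put
\begin{equation}\label{psi}
\psi(u):=\inf_\tau\E\big[(A-M_\tau)^2+u^2\tau\big],\qquad
C:=\frac12\int_0^\infty\frac{\psi(u)}{u^2}\,du ,
\end{equation}
where $\tau$ ranges over stopping times. Thus $\psi(u)$ is the risk of predicting $A$ sequentially when a unit of time costs $u^2$. We show that the optimal horizon solves this prediction problem at a uniformly distributed value of $u$, and that the optimal work-variance product is $C^2$.

\emph{Related Literature.}
Random horizons for time integrals go back to Glynn \cite{G83} and Fox and Glynn \cite{FG}, and the work-variance criterion is justified in \cite{GW}. For the discrete estimators of McLeish \cite{McL} and Rhee and Glynn \cite{RG}, Kahal\'e \cite{K} characterized the optimal independent truncation law by a convex hull, with no monotonicity assumption; see also \cite{CLZZ,ZPW}. Vihola \cite{V} introduced stratified and dependent randomization. Glasserman and Staum \cite{GS} showed that paths can be stopped in a state-dependent way without bias, as in the Russian roulette of particle transport. Poiani et al.\ \cite{PNMR} choose trajectory lengths from earlier batches. The optimality results in this literature concern given families of estimators.

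Several of our tools come from elsewhere. Correcting inverse probability weights by conditional means is standard for missing data \cite{RRZ}. When there is a single decision to continue, the variance bound is of Godambe--Joshi type \cite{GJ} and the optimal design is known \cite{GYR}. Our estimator \eqref{new} has the algebraic form of Cohen's L$^*$ estimator \cite{Coh}, with optimally stopped conditional means in place of her lower bounds. Solving a monotone control problem through a family of stopping problems is a classical idea \cite{KS,BEK}, as is the use of extrema in optimal stopping of L\'evy processes \cite{Mor}. Our lower bounds follow the sequential Cram\'er--Rao method \cite{W} and its use for minimax risk \cite{HL}. The main new step is to construct, from the minimizers in \eqref{psi}, a perturbation of the law of $X$ about which no stopping rule gains more than one unit of Fisher information per unit of expected time. This perturbation makes the lower bounds sharp.

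\emph{Contribution.}
\begin{enumerate}
\item We solve the penalized and constrained problems of \cite{CFPZ} over all unbiased estimators based on one truncated path. No sign, monotonicity, smoothness or Markov assumption is needed (Theorems \ref{t1} and \ref{t2}).
\item We show that $C^2$ is the optimal work-variance product over all unbiased algorithms that read initial pieces of independent paths (Theorem \ref{t3}).
\item Under a decay condition, we attain $C^2$ asymptotically by one exactly unbiased algorithm that does not depend on the law of $X$. We also show that allowing bias does not lower the local minimax constant (Theorems \ref{t4} and \ref{t5}).
\end{enumerate}

\emph{Organization.}
Section \ref{s2} derives the optimal estimators. Section \ref{s3} compares them with biased methods, and Section \ref{s4} quantifies the gain over \cite{CFPZ}. Section \ref{s5} discusses the scope of the results. The Appendix contains the proof of Theorem \ref{t4}.

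\section{Unbiased Randomized Estimators}\label{s2}

Let $X$ be the coordinate process on the c\`adl\`ag paths in a Polish space, let $P$ be its law, and let $(\F_t)$ be the usual augmentation of its natural filtration. Stopping times are almost surely finite. We assume that $g$ is Borel and that $\E(\int_0^\infty|g_t|dt)^2<\infty$, and we put $v:=\Var(A)$. For square-integrable variables $H$ and $S$, we write $H_t$ and $S_t$ for the c\`adl\`ag martingales they generate. The martingale generated by $A$ is $M$. As in \cite{CFPZ}, work means simulated time, and discretization is not considered.

\begin{definition}
An \emph{algorithm} takes independent paths $\omega_1,\dots,\omega_K$ of law $P$ and an independent seed $U$, uniform on $(0,1)$. It returns a jointly measurable vector $(I,N_1,\dots,N_K)$ with the following property. For each $i$, when $U$ and the other paths are held fixed, $N_i$ is a stopping time of $\omega_i$ and the whole vector is $\F_{N_i}$-measurable. The output is $I$ and the work is $N:=\sum_iN_i$. The integer $K$ is arbitrary. An algorithm with $K=1$ is called an \emph{estimator}.
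\end{definition}

The condition says that nothing depends on the part of a path that was not simulated. Paths may be paused, resumed or left unused in the light of everything seen so far.

An algorithm may be tuned to $P$. To exclude the constant output $\alpha$, we require that its unbiasedness survive a small change in the law. For $0<\delta<1$, let $\mathcal N_\delta$ be the set of laws $P'\ll P$ with $|dP'/dP-1|\le\delta$.

\begin{definition}
An algorithm with $\E I^2<\infty$ and $\E N<\infty$ is \emph{unbiased} if there is a $\delta$ such that $\E'I=\E'A$ whenever the paths have a common law $P'\in\mathcal N_\delta$.
\end{definition}

Take $dP'=(1+\varepsilon H)dP$ with $H$ bounded and centered, and differentiate at $\varepsilon=0$. Since such $H$ are dense among centered variables, every unbiased algorithm satisfies
\begin{equation}\label{unb}
\sum_{i=1}^K\E[I\,H(\omega_i)]=\E[AH]\qquad\text{for all }H\in L^2\text{ with }\E H=0 .
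\end{equation}
For $K=1$, unbiasedness is therefore equivalent to $\E[I\mid\omega_1]=A$. The estimator \eqref{old} has this property, and so do its path-dependent versions.

Theorems \ref{t1}--\ref{t3} and their lemmas use only that $A\in L^2$. We write $C(A)$ when we apply them to other targets.

\subsection{Minimizing Variance with Penalty}

The first problem is to minimize $\Var(I)+\lambda\E N$ over unbiased estimators. We begin with the stopping problems in \eqref{psi}.

\begin{lemma}\label{l1}
The infimum defining $\psi(u)$ is attained by stopping times $\tau_u$, $u>0$, that are non-increasing and left-continuous in $u$. For any such family, put
\[
r_u:=\E(A-M_{\tau_u})^2,\qquad n_u:=\E\tau_u,\qquad R(\theta):=\int_0^\theta\frac{r_u}{u^2}\,du .
\]
Then $r_u\downarrow0$ as $u\downarrow0$, and $R(\infty)=C$. If $C=\infty$, then $R(\theta)=\infty$ for all $\theta>0$. If $C<\infty$, then
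\begin{equation}\label{ids}
\int_0^\theta n_u\,du=R(\theta)+\frac{\psi(\theta)}\theta,\qquad
\int_0^\theta\frac{\psi(u)}{u^2}\,du=2R(\theta)+\frac{\psi(\theta)}\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $J_u(\tau)$ be the expectation in \eqref{psi}. We have $J_u(\tau\vee\tau')+J_u(\tau\wedge\tau')=J_u(\tau)+J_u(\tau')$. Hence the excess $J_u-\psi(u)$ of a maximum is at most the sum of the excesses. Choose $\tau^k$ with excess at most $2^{-k}$. The prediction error decreases when a stopping time increases, so by monotone convergence $\sup_{j\ge k}\tau^j$ has excess at most $2^{1-k}$. These suprema decrease to a stopping time $\tau'_u$. It is optimal by Fatou's lemma and the right-continuity of $M$.

For $u<w$,
\[
J_u(\tau'_u\vee\tau'_w)+J_w(\tau'_u\wedge\tau'_w)=\psi(u)+\psi(w)-(w^2-u^2)\E(\tau'_w-\tau'_u)^+ ,
\]
which forces $\tau'_w\le\tau'_u$ almost surely. Define $\tau_u:=\inf\{\tau'_w:0<w<u,\ w\in\mathbb Q\}$. This family is non-increasing and left-continuous, and Fatou's lemma gives $J_u(\tau_u)\le\lim_{w\uparrow u}\psi(w)\le\psi(u)$.

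We have $r_u\le\psi(u)\le v$, and $\psi(0+)=0$ because $M_t\to A$ in $L^2$. As a function of $u^2$, $\psi$ is concave with supergradient $n_u$. So $\psi$ is locally Lipschitz on $(0,\infty)$, and $\psi'(u)=2un_u$ almost everywhere. Since $\psi(u)=r_u+u^2n_u$, it follows that
\begin{equation}\label{parts}
\frac{\psi(\theta)}\theta-\frac{\psi(\varepsilon)}\varepsilon=\int_\varepsilon^\theta\Big(n_u-\frac{r_u}{u^2}\Big)du .
\end{equation}
If $R(\theta)<\infty$, then \eqref{parts} shows that $n_u$ is integrable near zero, so $C<\infty$. If $C<\infty$, then $R$ is finite and $\psi(\varepsilon)/\varepsilon\le2\int_\varepsilon^{2\varepsilon}\psi(u)u^{-2}du\to0$. This gives \eqref{ids}, and letting $\theta\to\infty$ gives $R(\infty)=C$.
\end{proof}

For $\theta>0$, the proposed horizon and output are
\begin{equation}\label{new}
N_\theta:=\tau_{\theta U},\qquad
I_\theta:=\frac{M_{\tau_{\theta U}}}{U}-\theta\int_{\theta U}^\theta\frac{M_{\tau_u}}{u^2}\,du .
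\end{equation}
This is an estimator, because $\tau_u\le N_\theta$ for $u\ge\theta U$ and $M_{\tau_u}$ is left-continuous in $u$.

\begin{lemma}\label{l2}
If $C<\infty$, then \eqref{new} is unbiased, with
\[
\Var(I_\theta)=v+\theta R(\theta),\qquad \E N_\theta=\frac1\theta\int_0^\theta n_u\,du .
\]
\end{lemma}

\begin{proof}
The formula for $\E N_\theta$ is immediate. Put $D_u:=A-M_{\tau_u}$ and
\[
\Phi(x):=\frac{D_x}{x}-\int_x^\theta\frac{D_u}{u^2}\,du .
\]
The weights in \eqref{new} sum to one, so $I_\theta-A=-\theta\Phi(\theta U)$. For $u\le w$ we have $\E[D_uD_w]=r_u$. Therefore
\[
\E\Phi(x)^2=\frac{r_x}{x^2}-\frac{2r_x}{x}\Big(\frac1x-\frac1\theta\Big)+2\int_x^\theta\frac{r_u}{u^2}\Big(\frac1u-\frac1\theta\Big)du .
\]
Integrate over $x\in(0,\theta)$. By Tonelli's theorem, the integrals of the last two terms are finite and cancel. Thus $\E(I_\theta-A)^2=\theta R(\theta)$.

Fubini's theorem also gives $\int_\varepsilon^\theta\Phi(x)dx=\varepsilon\int_\varepsilon^\theta D_uu^{-2}du$. The $L^2$ norm of this variable is at most $\varepsilon\int_\varepsilon^\theta\sqrt{r_u}\,u^{-2}du$, which tends to zero because $r_{0+}=0$. Hence $\E[I_\theta\mid\omega_1]=A$, and the variance formula follows.
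\end{proof}

The next lemma supplies all of our sharp lower bounds. Define
\[
\mathcal S:=\{S\in L^2:\ \E S_\tau^2\le\E\tau\text{ for every stopping time }\tau\}.
\]
Taking $\tau=0$ shows that members of $\mathcal S$ are centered.

\begin{lemma}\label{l3}
Let $\theta>0$, $0<\gamma<1$ and $J\ge1$. Put $u_j:=\theta\gamma^j$, $T_j:=\tau_{u_j}$ and
\begin{equation}\label{cert}
S:=\sum_{j=0}^{J-1}\frac{M_{T_{j+1}}-M_{T_j}}{u_j}.
\end{equation}
Then $\E S_\tau^2\le\E(\tau-\tau_\theta)^+$ for every stopping time $\tau$, so $S\in\mathcal S$. Moreover,
\[
\sup_{\gamma,J}\E[AS]\ge R(\theta)+r_\theta/\theta .
\]
\end{lemma}

\begin{proof}
Let $T'_j:=(\tau\vee T_j)\wedge T_{j+1}$. Then $S_\tau=\sum_j(M_{T'_j}-M_{T_j})/u_j$, and the summands are orthogonal. Since $T_j$ is optimal for $u_j$ and $T'_j\ge T_j$,
\[
\E(M_{T'_j}-M_{T_j})^2=r_{u_j}-\E(A-M_{T'_j})^2\le u_j^2\,\E(T'_j-T_j).
\]
The first claim follows from $\sum_j(T'_j-T_j)\le(\tau-\tau_\theta)^+$.

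As $J\to\infty$, $\E[AS]$ increases to $\sum_{j\ge0}(r_{u_j}-r_{u_{j+1}})/u_j$. Write $1/u_j=1/\theta+\int_{u_j}^\theta u^{-2}du$. By Tonelli's theorem and $r_{0+}=0$, this series equals
\[
\frac{r_\theta}\theta+\sum_{j\ge0}\int_{u_{j+1}}^{u_j}\frac{r_{u_{j+1}}}{u^2}\,du
\ \ge\ \frac{r_\theta}\theta+\int_0^\theta\frac{r_{\gamma u}}{u^2}\,du
=\frac{r_\theta}\theta+\gamma R(\gamma\theta).
\]
Let $\gamma\uparrow1$.
\end{proof}

\begin{theorem}\label{t1}
Let $\lambda>0$ and $\theta=\sqrt\lambda$. If $C<\infty$, then \eqref{new} minimizes $\Var(I)+\lambda\E N$ over all unbiased estimators, and the minimum is
\begin{equation}\label{value}
v+\theta\int_0^\theta\frac{\psi(u)}{u^2}\,du .
\end{equation}
If $C=\infty$, no unbiased estimator with finite variance and finite expected work exists.
\end{theorem}

\begin{proof}
Take $S$ from \eqref{cert} and put $H:=M_{\tau_\theta}+\theta S$. For a stopping time $\tau$, the two terms of $H_\tau=M_{\tau\wedge\tau_\theta}+\theta S_\tau$ are orthogonal. The definition of $\psi$ gives
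\[
\E M_{\tau\wedge\tau_\theta}^2\le\E A^2-\psi(\theta)+\lambda\E(\tau\wedge\tau_\theta).
\]
Together with Lemma \ref{l3}, this yields
\begin{equation}\label{Hb}
\E H_\tau^2\le\E A^2-\psi(\theta)+\lambda\E\tau .
\end{equation}

Let $(I,N)$ be an unbiased estimator. Conditioning on $U$ shows that \eqref{Hb} holds with $N$ in place of $\tau$, and that $\E[IH_N]=\E[IH]$. By unbiasedness,
\[
\E[IH]=\E[AH]=\E A^2-r_\theta+\theta\E[AS].
\]
Since $I^2\ge2IH_N-H_N^2$, we obtain
\[
\E I^2+\lambda\E N\ge\E A^2+\psi(\theta)+2\theta\E[AS]-2r_\theta .
\]
Subtract $\alpha^2$ and take the supremum over $\gamma$ and $J$. This gives
\[
\Var(I)+\lambda\E N\ge v+\psi(\theta)+2\theta R(\theta).
\]
The right side is infinite if $C=\infty$. Otherwise, \eqref{ids} and Lemma \ref{l2} show that it equals \eqref{value} and is attained by \eqref{new}.
\end{proof}

\begin{remark}
Under the assumption of \cite{CFPZ}, the risk of the best fixed truncation is
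\[
\psi_0(u):=\inf_{s\ge0}\Big\{\E\Big(A-\int_0^sg_t\,dt\Big)^2+u^2s\Big\}=\int_0^\infty\min\{2\Gamma(s),u^2\}\,ds\ \ge\ \psi(u).
\]
Substituting $\psi_0$ for $\psi$ in \eqref{value} gives the minimum in their Theorem 1, once the constant $\alpha^2$ dropped there is restored.

The improvement is strict whenever $\E g_t>0$ for all $t$. Indeed, replacing $I$ by $I-\E[I\mid U]+\alpha$ keeps the horizon and the unbiasedness, and lowers the variance by $\Var(\E[I\mid U])$. For \eqref{old}, this conditional mean is a strictly increasing function of the non-degenerate variable $N$.
\end{remark}

\subsection{Constrained Optimization}

The second problem is to minimize $\Var(I)$ over unbiased estimators with $\E N\le m$. Put $m_0:=\lim_{u\downarrow0}n_u\in[0,\infty]$.

\begin{theorem}\label{t2}
Suppose that $C<\infty$ and $0<m<\infty$.

(i) If $m<m_0$, there is a $\theta>0$ with $\int_0^\theta n_u\,du=\theta m$. For this $\theta$, the estimator \eqref{new} is optimal and has $\E N_\theta=m$. The minimum variance is $v+\theta^2m-\psi(\theta)$.

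(ii) If $m\ge m_0$, then $N=\sup_u\tau_u$ and $I=A$ are optimal. The minimum variance is $v$.
\end{theorem}

\begin{proof}
The function $\theta^{-1}\int_0^\theta n_u\,du$ is continuous. It tends to $m_0$ at zero, and by \eqref{ids} it tends to zero at infinity. This gives $\theta$ in (i). If $\E N\le m$, Theorem \ref{t1} yields
\[
\Var(I)\ge\Var(I_\theta)+\theta^2(m-\E N)\ge\Var(I_\theta).
\]
The value follows from Lemma \ref{l2} and \eqref{ids}.

In (ii), $\E N=m_0$ and $\E(A-M_N)^2\le r_u$ for all $u$, so $A=M_N$ is observed by time $N$. Every unbiased estimator has variance at least $v$, because $\E[I\mid\omega_1]=A$.
\end{proof}

\subsection{Minimization of the Work-Variance Product}

For the third problem we allow any number of interacting paths.

\begin{lemma}\label{l4}
For every $S\in\mathcal S$ and every algorithm with $\E I^2<\infty$ and $\E N<\infty$, unbiased or not,
\[
\Big(\sum_{i=1}^K\E[I\,S(\omega_i)]\Big)^2\le\Var(I)\,\E N .
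\]
\end{lemma}

\begin{proof}
Put $\xi_i:=S_{N_i}(\omega_i)$. Hold $U$ and all paths except $\omega_i$ fixed. Then $\xi_i$ is the conditional mean of $S(\omega_i)$ given $\F_{N_i}$, and its mean is zero. The variables $I$ and $\xi_l$, $l\ne i$, are $\F_{N_i}$-measurable. Integrating over the fixed variables gives
\[
\E\xi_i^2\le\E N_i,\qquad \E[I\xi_i]=\E[I\,S(\omega_i)],\qquad \E[\xi_i\xi_l]=\E[S(\omega_i)\xi_l].
\]
The last expectation vanishes, as one sees by integrating over $\omega_l$ first. Thus $\sum_i\xi_i$ is centered with variance at most $\E N$. Apply the Cauchy--Schwarz inequality to its covariance with $I$.
\end{proof}

\begin{theorem}\label{t3}
With the infimum taken over all unbiased algorithms, and $\inf\emptyset=\infty$,
\[
\inf\ \Var(I)\,\E N=C^2,\qquad\text{and}\qquad C=\sup_{S\in\mathcal S}\E[AS].
\]
If $C<\infty$, the product for \eqref{new} tends to $C^2$ as $\theta\to\infty$. It equals $C^2$ for every $\theta$ with $\psi(\theta)=v$.
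\end{theorem}

\begin{proof}
Call the supremum $C'$. Letting $\theta\to\infty$ in Lemma \ref{l3} gives $C'\ge C$. By \eqref{unb} and Lemma \ref{l4}, every unbiased algorithm has product at least $C'^2$. This settles the case $C=\infty$. If $C<\infty$, Lemma \ref{l2} and \eqref{ids} give
\[
\Var(I_\theta)\,\E N_\theta=\Big(R(\theta)+\frac v\theta\Big)\Big(R(\theta)+\frac{\psi(\theta)}\theta\Big)\longrightarrow C^2 .
\]
Hence $C'=C$ and the infimum is $C^2$. If $\psi(\theta)=v$, then $\psi=v$ on $[\theta,\infty)$. In that case \eqref{ids} gives $C=R(\theta)+v/\theta$, so both factors equal $C$.
\end{proof}

\begin{remark}\label{norm}
The set $\mathcal S$ is symmetric and does not depend on $A$. Hence $C(-A)=C(A)$ and $C(A+A')\le C(A)+C(A')$.
\end{remark}

We now turn to the main example of \cite{CFPZ}. Let $X=e^Y$, where $Y$ is a L\'evy process with $\E e^{zY_t}=e^{t\phi(z)}$, and let $g_t=e^{-ct}X_t^\beta$. Put
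\[
a:=c-\phi(\beta),\qquad b:=2c-\phi(2\beta),
\]
and assume $0<b<2a$. (The case $b=2a$ is that of a deterministic cost.) Then $\E g_t=e^{-at}$, $\E g_t^2=e^{-bt}$, $\alpha=1/a$ and $v=(2a-b)/(a^2b)$. Write $\underline g_t:=\inf_{s\le t}g_s$ and $G:=\sup_{t\ge0}g_t$.

\begin{corollary}\label{c1}
In the exponential L\'evy model, $\ell:=(vb\,\E G^2)^{1/2}$ is finite, and one can take $\tau_u=\inf\{t:\ell g_t<u\}$. The minimum work-variance product over all unbiased algorithms is
\[
C^2=\frac{2a-b}{a^4}\cdot\frac{\E[G^2]}{(\E G)^2}.
\]
It is attained by \eqref{new} with $\theta=\ell$, whose horizon is $N=\inf\{t:g_t<U\}$.
\end{corollary}

\begin{proof}
We use the Wiener--Hopf factorization \cite[Chapter 9]{Sato}: if $Z$ is a L\'evy process and $\zeta$ is an independent exponential time, then $Z_\zeta-\inf_{s\le\zeta}Z_s$ is independent of $\inf_{s\le\zeta}Z_s$ and has the law of $\sup_{s\le\zeta}Z_s$. Apply this to $Z=\log g$ and compute $\E g_\zeta$ and $\E g_\zeta^2$. Divide by the rate of $\zeta$ and let that rate decrease to zero. Monotone convergence gives
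\[
\frac1a=\E G\cdot\E\int_0^\infty\underline g_t\,dt,\qquad
\frac1b=\E[G^2]\cdot\E\int_0^\infty\underline g_t^2\,dt .
\]
All four factors are positive, hence finite, and $v=\ell^2\,\E\int_0^\infty\underline g_t^2dt$.

By the strong Markov property, $M_\tau=\int_0^\tau g_tdt+g_\tau/a$ and
\[
\E(A-M_\tau)^2=v\,\E g_\tau^2=\E\int_\tau^\infty\ell^2\inf_{\tau\le s\le t}g_s^2\,dt .
\]
Consequently,
\[
\E\big[(A-M_\tau)^2+u^2\tau\big]\ge\E\int_0^\infty\min\{\ell\underline g_t,u\}^2dt .
\]
The stated $\tau_u$ is finite, since $u\tau_u\le\ell A$. Before $\tau_u$ we have $\ell\underline g_t\ge u$. From $\tau_u$ on we have $\inf_{\tau_u\le s\le t}g_s=\underline g_t\le u/\ell$. So $\tau_u$ gives equality, and the right side is $\psi(u)$.

Since $\int_0^\infty\min\{x,u\}^2u^{-2}du=2x$, we find $C=\ell\,\E\int_0^\infty\underline g_tdt=\ell/(a\E G)$. Finally $\underline g_t\le1$, so $\psi(\ell)=v$ and Theorem \ref{t3} applies.
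\end{proof}

For geometric Brownian motion (GBM), $dX_t=\mu X_tdt+\sigma X_tdW_t$ with $X_0=1$, we have $\log g_t=-\nu t+\kappa W_t$, where $\kappa:=\beta\sigma$ and $\nu:=c-\beta(\mu-\sigma^2/2)$. Here $a=\nu-\kappa^2/2$, $b=2\nu-2\kappa^2$ and $v=\kappa^2/(a^2b)$.

\begin{corollary}\label{c2}
In the GBM model, $C^2=2v/\nu$. It is attained by
\begin{equation}\label{gbm}
N=\inf\{t:g_t<U\},\qquad I=\int_0^N\frac{g_t}{\min_{s\le t}g_s}\,dt+\frac{1+\log U}{a},
\end{equation}
for which $\E N=1/\nu$ and $\Var(I)=2v$.
\end{corollary}

\begin{proof}
The variable $\log G$ is exponential with rate $2\nu/\kappa^2$. Hence $\E G=\nu/a$ and $\E[G^2]=2\nu/b$, which gives $C^2$. For $w\le1$, continuity of the paths gives $M_{\tau_{\ell w}}=\int_0^{\tau_{\ell w}}g_tdt+w/a$. Substitute this in \eqref{new} with $\theta=\ell$. For $t<N$, the coefficient of $g_t$ is
\[
\frac1U-\int_U^{\underline g_t}\frac{dw}{w^2}=\frac1{\underline g_t}.
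\]
The remaining terms sum to $(1+\log U)/a$. Finally $\E N=\E[-\log U]/\nu=1/\nu$, and $\Var(I)=C^2/\E N$.
\end{proof}

\begin{remark}\label{robust}
The coefficient $1/a$ in \eqref{gbm} equals $\alpha$, but it need not be known. If it is replaced by any number $\tilde\alpha$, the estimator stays unbiased, since $1+\log U$ is centered. The variance becomes $2v+(\tilde\alpha-\alpha)^2$, because \eqref{new} satisfies $\E[I_\theta\mid U]=\alpha$.
\end{remark}

\subsection{Attaining the Optimum without Knowing the Law}

Like the optimal laws in \cite{CFPZ}, the estimator \eqref{new} is defined through quantities that are usually unknown. For large budgets this costs nothing, under the following condition.

\begin{assumption}\label{a1}
For some $p>2$, $\ \sup_{t\ge0}(1+t)^p\|g_t\|_{L^p(P)}<\infty$.
\end{assumption}

The assumption holds for $g_t=e^{-ct}f(X_t)$ with $c>0$ whenever some moment of $f(X_t)$ of order above two grows at most polynomially in $t$. It also holds throughout the GBM model.

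\begin{theorem}\label{t4}
There are algorithms with output $I^B$ and work $N^B$, defined for all large $B$ and depending only on $g$ and $B$, with the following property. For every law $P$ satisfying Assumption \ref{a1}, we have $C<\infty$ and $\E I^B=\alpha$, and as $B\to\infty$,
\[
\E N^B/B\to1,\qquad B\Var(I^B)\to C^2 .
\]
For $0<\delta<1$, the first limit is uniform over $\mathcal N_\delta$, and
\begin{equation}\label{unif}
\limsup_{B\to\infty}\ \sup_{P'\in\mathcal N_\delta}B\Var_{P'}(I^B)\le(1+\delta)^2C^2 .
\end{equation}
\end{theorem}

The proof is in the Appendix.

\section{Randomization Vs.\ Biased Estimation}\label{s3}

Proposition 4 of \cite{CFPZ} shows that, for exponential L\'evy processes, the fixed truncation $I^f_m:=\int_0^mg_tdt$ has a smaller mean squared error than the best estimator \eqref{old} at every budget $m$. The ordering can be reversed once the form \eqref{old} is dropped.

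\begin{proposition}\label{p1}
In the GBM model, let $I$ be given by \eqref{gbm} and let $m=\E N=1/\nu$. Then
\[
\frac{\E(I-\alpha)^2}{\E(I_m^f-\alpha)^2}\le\frac{2e^2\kappa^2}{b}.
\]
The right side tends to zero as $\kappa\to0$ with $\nu$ fixed.
\end{proposition}

\begin{proof}
The numerator is $2\kappa^2/(a^2b)$. The denominator is at least the squared bias $e^{-2a/\nu}/a^2$, and $a<\nu$.
\end{proof}

For large budgets we can compare with every biased method. Let $\mathcal R(B,\delta)$ be the infimum of
\[
\sup_{P'\in\mathcal N_\delta}\E'(I-\E'A)^2
\]
over all algorithms, biased or not, such that $\E'N\le B$ for all $P'\in\mathcal N_\delta$. These algorithms may depend on $P$ and $\delta$.

We need bounded approximations of $A$. For an integer $L\ge0$, put
\[
g^L_t:=1_{\{t\le L\}}\max\{-L,\min\{g_t,L\}\},\qquad A^L:=\int_0^\infty g^L_tdt,
\]
and $d_L:=\int_0^\infty(1+t)\|g_t-g^L_t\|_2\,dt$. For $0<\rho\le1$, let $N''$ be independent of $X$ with $P(N''>t)=\rho(1+t)^{-2}$ for $t\ge0$. Then $\E N''=\rho$. Define
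\begin{equation}\label{rem}
I'':=\frac1\rho\int_0^{N''}(1+t)^2(g_t-g^L_t)\,dt .
\end{equation}

\begin{lemma}\label{l5}
Under Assumption \ref{a1}, $I''$ is an unbiased estimator for the target $A-A^L$, with $\|I''\|_2\le d_L/\sqrt\rho$ and $\|I''\|_p\le\Lambda/\rho$. Here $\Lambda$ is the supremum in Assumption \ref{a1} times a constant depending only on $p$. Moreover, $C(A-A^L)\le d_L\to0$ and $C<\infty$.
\end{lemma}

\begin{proof}
Unbiasedness follows from Fubini's theorem. For $q\in\{2,p\}$, Minkowski's inequality gives
\[
\|I''\|_q\le\rho^{1/q-1}\int_0^\infty(1+t)^{2-2/q}\|g_t-g_t^L\|_q\,dt .
\]
This yields both bounds, because $|g_t-g_t^L|\le|g_t|$ and $p+2/p>3$. Dominated convergence gives $d_L\to0$, and Theorem \ref{t3} gives $C(A-A^L)\le d_L$. The case $L=0$ shows that $C<\infty$.
\end{proof}

\begin{theorem}\label{t5}
Under Assumption \ref{a1}, for every $0<\delta<1$,
\[
C^2\le\liminf_{B\to\infty}B\,\mathcal R(B,\delta)\le\limsup_{B\to\infty}B\,\mathcal R(B,\delta)\le(1+\delta)^2C^2 .
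\]
The upper bound is achieved by exactly unbiased algorithms.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem \ref{t4} with budget $(1-\eta)B$ and let $\eta\downarrow0$.

For the lower bound we may assume $C>0$. Applied to the bounded target $A^L$, Lemma \ref{l3} produces bounded $S\in\mathcal S$ with $\E[A^LS]$ arbitrarily close to $C(A^L)$. By Theorem \ref{t3}, Remark \ref{norm} and Lemma \ref{l5}, we have $C(A^L)\ge C-d_L$ and $\E[AS]\ge\E[A^LS]-d_L$. So we can fix a bounded non-zero $S\in\mathcal S$ with $\E[AS]$ as close to $C$ as we wish.

Let $0<\eta\le\delta$ and $\varepsilon_0:=\eta/\|S\|_\infty$. For $|\varepsilon|\le\varepsilon_0$, the law $dP_\varepsilon:=(1+\varepsilon S)dP$ belongs to $\mathcal N_\delta$. Put $H:=S/(1+\varepsilon S)$. Bayes' formula gives $\E_\varepsilon[H\mid\F_\tau]=S_\tau/(1+\varepsilon S_\tau)$. Hence
\[
\E_\varepsilon\big[\E_\varepsilon[H\mid\F_\tau]^2\big]=\E\frac{S_\tau^2}{1+\varepsilon S_\tau}\le\frac{\E\tau}{1-\eta}\le\frac{\E_\varepsilon\tau}{(1-\eta)^2}.
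\]
Thus $(1-\eta)H$ belongs to the set $\mathcal S$ of the law $P_\varepsilon$.

Consider an algorithm that meets the budget and has maximal risk $\mathcal E<\infty$. The function $h(\varepsilon):=\E_\varepsilon I$ is a polynomial, and $h'(\varepsilon)=\sum_i\E_\varepsilon[I\,H(\omega_i)]$. Lemma \ref{l4} under $P_\varepsilon$ gives $|h'(\varepsilon)|\le\sqrt{B\mathcal E}/(1-\eta)$. The bias satisfies $|h(\varepsilon)-\alpha-\varepsilon\E[AS]|\le\sqrt{\mathcal E}$. Comparing $\varepsilon=\varepsilon_0$ with $\varepsilon=-\varepsilon_0$, we obtain
\[
\E[AS]\le\sqrt{B\mathcal E}\,\Big(\frac1{1-\eta}+\frac1{\varepsilon_0\sqrt B}\Big).
\]
Take the infimum over algorithms. Then let $B\to\infty$, next $\eta\downarrow0$, and finally $\E[AS]\to C$.
\end{proof}

\section{Numerical Comparison}\label{s4}

The GBM model lets us separate the gain due to a better output from the gain due to a path-dependent horizon.

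\begin{proposition}\label{p2}
Consider the GBM model.

(i) Every unbiased algorithm whose horizons depend only on the seed has work-variance product at least $4v/b=(1+2\kappa^2/b)\,C^2$.

(ii) The best product in the class \eqref{old} is
\[
\frac vb\cdot\frac{(x+2)^2}{x+1},\qquad\text{where }x>0\text{ solves }(1+x)e^{-x}=\frac{\kappa^2}{2a}.
\]
For fixed $\nu$, its ratio to $C^2$ tends to infinity both as $\kappa\to0$ and as $b\to0$.
\end{proposition}

\begin{proof}
For such algorithms, the proof of Lemma \ref{l4} uses $\E S_\tau^2\le\E\tau$ only for deterministic $\tau$. Let $S:=(vb)^{-1/2}\int_0^Te^{bt/2}dM_t$. Since $\Var(M_t)=v(1-e^{-bt})$, we have $\E S_t^2=t\wedge T$, and $\E[AS]\to2\sqrt{v/b}$ as $T\to\infty$. Together with \eqref{unb} and $2\nu=b+2\kappa^2$, this proves (i).

By \cite[Theorem 3]{CFPZ}, the best product in the class \eqref{old} is
\[
2\Big(s\sqrt{\Gamma(s)}+\int_s^\infty\sqrt{\Gamma(t)}\,dt\Big)^2,\qquad\text{where }\ \frac{\alpha^2}2+s\Gamma(s)=\int_0^s\Gamma(t)\,dt .
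\]
Substitute $\Gamma(s)=e^{-bs}/a$ and $x=bs$ to obtain the formula in (ii). As $\kappa\to0$ we have $x\to\infty$ and $b\to2\nu$. The limit $b\to0$ is covered by (i).
\end{proof}

Part (i) covers every independent truncation law, with any unbiased output and any stratification across paths.

The table evaluates these formulas for $\mu=0.1$ and $c=0.6$. Its first row is the example of \cite{CFPZ}.

\begin{center}
\begin{tabular}{cc|ccc|c}
$\beta$&$\sigma$&best of form \eqref{old}&bound in (i)&optimum $C^2$&gain over \eqref{old}\\\hline
$0.5$&$0.35$&$0.6836$&$0.3168$&$0.3001$&$2.28$\\
$1$&$0.9$&$390.7$&$359.0$&$37.69$&$10.4$
\end{tabular}
\end{center}

In the second row, almost all of the gain requires a path-dependent horizon. In the first row, \eqref{gbm} has expected work $1.722$ and mean squared error $0.174$. Fixed truncation at the same budget has a squared bias of $0.446$. By Remark \ref{robust}, the unbiased estimator remains the better one for any coefficient $\tilde\alpha$ within $0.5$ of $\alpha=1.769$.

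\section{Conclusion}\label{s5}

The sequential prediction risk $\psi$ determines the best unbiased estimator under all three criteria of \cite{CFPZ}. The constant $C^2$ limits the efficiency of every unbiased algorithm that reads initial pieces of independent paths. Under Assumption \ref{a1}, neither exact unbiasedness nor ignorance of the law raises this limit for large budgets.

The lower bounds do not cover methods that split a path into several continuations or simulate under another measure. Nor do they cover methods whose validity rests on known structure, such as regeneration. Theorem \ref{t4} gives no rate of convergence, and its pilot search is not designed for practical use. Efficient approximations of $\tau_u$ and $M$ in specific Markov models are a natural next step.

\section*{Appendix}

We construct a countable list of unbiased estimators that contains a nearly optimal one for every law. A short pilot run then selects from the list.

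\subsection*{A Countable Family of Estimators}

Fix a countable base of the state space. For rational $t\ge0$, let $\mathcal A_t$ be the countable algebra generated by the events $\{X_s\in O\}$, where $s\le t$ is rational and $O$ is in the base. By right-continuity of paths, $\mathcal A_t$ generates $\sigma(X_s:s\le t)$.

Call $(T,Y)$ a \emph{simple pair} if it takes finitely many values in $\mathbb Q_+\times\mathbb Q$ and each event $\{T=t,Y=y\}$ lies in $\mathcal A_t$. There are countably many simple pairs, and their definition does not involve $P$.

Every pair consisting of a bounded stopping time $T$ and a bounded $\F_T$-measurable variable $Y$ is a limit in $L^2(P)$ of simple pairs. To see this, round $Y$ to finitely many rational values and replace $T$ by $(\lfloor kT\rfloor+1)/k$. The event on which the rounded pair equals $(t,y)$ belongs to $\F_{t-}$. It therefore agrees almost surely with an event in $\sigma(X_s:s\le t)$, and can be approximated in probability by an event in $\mathcal A_t$. Make the approximating events disjoint in order of increasing $t$. On the set left over, use the largest $t$ and $y=0$.

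A \emph{candidate} consists of integers $L,J\ge1$, rationals $\gamma,\rho\in(0,1)$, and simple pairs $(T_i,Y_i)$ for $0\le i<J$. Put $(T_J,Y_J):=(L,A^L)$ and
\[
I':=Y_0+\sum_{i=1}^J\frac{Y_i-Y_{i-1}}{\gamma^i}1_{\{U\le\gamma^i\}},\qquad
N':=\max\{T_i:0\le i\le J,\ U\le\gamma^i\}.
\]
The candidate simulates up to $N'+N''$ and returns $I'+I''$, where $N''$ and $I''$ are as in \eqref{rem} and use an independent seed. Averaging $I'$ over $U$ gives $A^L$. Hence every candidate is unbiased under every law satisfying Assumption \ref{a1}.

Enumerate the candidates. Let $I_j$ be the output of the $j$th, $V_j$ its variance and $w_j$ its expected work.

\begin{lemma}\label{l6}
Under Assumption \ref{a1}, $\inf_jV_jw_j=C^2$.
\end{lemma}

\begin{proof}
Theorem \ref{t3} gives the lower bound. For the upper bound, fix a rational $\eta\in(0,1)$ and choose $L\ge1$ with $d_L\le\eta$. Then $C(A^L)\le C+\eta$ by Remark \ref{norm} and Lemma \ref{l5}.

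In this proof, $M$, $\psi$ and $\tau_u$ refer to the target $A^L$. This target is $\F_L$-measurable and bounded by $L^2$. Hence $\tau_u\le L$ almost surely, and $\psi(u)\le\min\{u^2L,L^4\}$.

Put $u_i:=\theta\gamma^i$. For the moment use the pairs $(T_i,Y_i)=(\tau_{u_i},M_{\tau_{u_i}})$, $i<J$, which need not be simple. The increments $\Delta_i:=Y_i-Y_{i-1}$ are orthogonal to each other and to $Y_0$, so
\begin{align*}
\frac{\Var(I')}\theta&=\frac{\Var(Y_0)}\theta+\sum_{i=1}^J\frac{\E\Delta_i^2}{u_i},\\
\theta\,\E N'&=\theta\,\E T_0+\sum_{i=1}^Ju_i\,\E(T_i-T_{i-1}).
\end{align*}
Both initial terms are at most $L^4/\theta$. For $1\le i<J$, optimality of $T_i$ at $u_i$ gives $u_i^2\,\E(T_i-T_{i-1})\le\E\Delta_i^2$. By Lemma \ref{l3}, the variable $\sum_{i=1}^{J-1}\Delta_i/u_{i-1}$ lies in $\mathcal S$, so Theorem \ref{t3} gives
\[
\sum_{i=1}^{J-1}\frac{\E\Delta_i^2}{u_i}\le\frac{C(A^L)}\gamma .
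\]
For $i=J$ we have $\E\Delta_J^2\le u_{J-1}^2L$ and $T_J-T_{J-1}\le L$. Altogether,
\[
\max\Big\{\frac{\Var(I')}\theta,\ \theta\,\E N'\Big\}\le\frac{L^4}\theta+\frac{C+\eta}\gamma+\frac{u_JL}{\gamma^2}.
\]
Choose a rational $\gamma$ near one, then a large integer $\theta$, and then a large $J$, so that the right side is less than $C+2\eta$. The strict bound $C+2\eta$ persists when the finitely many pairs are replaced by sufficiently close simple pairs.

Take $\rho=\eta/\theta$. Lemma \ref{l5} gives $\|I''\|_2\le\sqrt{\theta\eta}$. The resulting candidate therefore satisfies
\[
V_jw_j\le\big(\sqrt{C+2\eta}+\sqrt\eta\big)^2(C+3\eta).
\]
Let $\eta\downarrow0$.
\end{proof}

\subsection*{Proof of Theorem \ref{t4}}

\begin{proof}
For the $j$th candidate, fix a constant $c_j\ge j$ that bounds $|I'|$, $N'$ and $1/\rho$ on all paths. It does not depend on $P$. For $B\ge e^{c_1}$, let $\mathcal J_B:=\{j:c_j\le\log B\}$. This set has at most $\log B$ elements and eventually contains any given index.

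The algorithm has two stages. All seeds are extracted from the single seed $U$.
\begin{enumerate}
\item Run each candidate $j\in\mathcal J_B$ on $k:=\lceil\sqrt B\rceil$ independent paths. Let $\hat V_j$ be the empirical variance of $I_j$. Let $\hat w_j$ be $\rho$ plus the empirical mean of $N'$. Let $\hat\jmath$ be the first minimizer of $\hat V_j\hat w_j$.
\item Run candidate $\hat\jmath$ on $\lceil B/\hat w_{\hat\jmath}\rceil$ fresh paths, and return the average $I^B$ of these outputs.
\end{enumerate}
Both $w_j$ and $\hat w_j$ lie in $[1/\log B,\,1+\log B]$, so the number of paths has a deterministic bound. Given the first stage, $I^B$ has mean $\alpha$. Hence $\E I^B=\alpha$, and
\begin{equation}\tag{A.1}\label{two}
B\Var(I^B)\le\E[V_{\hat\jmath}\,\hat w_{\hat\jmath}],\qquad
\E N^B=B\,\E[w_{\hat\jmath}/\hat w_{\hat\jmath}]+O(\sqrt B\log^2B).
\end{equation}

Assumption \ref{a1} persists when $p$ is lowered, so we may take $2<p\le4$. Lemma \ref{l5} gives $\|I_j\|_p=O(\log B)$ and $V_j=O(\log^2B)$, uniformly over $\mathcal J_B$.

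The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_i\xi_i|^q\le2\sum_i\E|\xi_i|^q$ for independent centered variables and $1\le q\le2$. Apply it with $q=p/2$, together with Markov's inequality, to the sample means of $I_j$, $I_j^2$ and $N'$. Outside an event of probability at most $B^{(2-p)/4}(\log B)^{O(1)}$, we obtain
\[
\max_{j\in\mathcal J_B}\big(|\hat V_j-V_j|+|\hat w_j-w_j|\big)=O(\log^{-3}B).
\]
When this bound holds, both $\hat V_j\hat w_j$ and $V_j\hat w_j$ are within $O(1/\log B)$ of $V_jw_j$, and $w_j/\hat w_j=1+O(\log^{-2}B)$. On the exceptional event, $V_j\hat w_j$ and $w_j/\hat w_j$ are still $O(\log^3B)$. That event therefore contributes $o(1)$ to the two expectations in \eqref{two}. Consequently,
\begin{equation}\tag{A.2}\label{three}
B\Var(I^B)\le\min_{j\in\mathcal J_B}V_jw_j+o(1),\qquad \E N^B=B(1+o(1)).
\end{equation}

Every $P'\in\mathcal N_\delta$ satisfies Assumption \ref{a1}, with the supremum at most doubled. So the algorithm is unbiased, and \eqref{three} holds under each $P'$ with uniform error terms. Passing from $P$ to $P'$ multiplies each of $V_j$ and $w_j$ by at most $1+\delta$. Lemma \ref{l6} now gives \eqref{unif}, as well as $\limsup_BB\Var(I^B)\le C^2$. Theorem \ref{t3} supplies the matching lower limit, and $C<\infty$ by Lemma \ref{l5}.
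\end{proof}

\end{document}
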